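# Dennis–Moré Condition at Singular Points and the Curvature-Free Superlinear Convergence of Broyden Updates

Claude

*Autonomous unpublished manuscript*

We study quasi-Newton methods for vector fields and set-valued inclusions whose solution may be a singular point in the closure of a semialgebraic manifold. The problem is posed as finding a zero of a smooth map on this closure, and the derivative is assumed to be uniformly invertible along the tangent planes. We prove a Dennis–Moré theorem and the local superlinear convergence of a Broyden update performed in the ambient space. Suppose in addition that the residual bounds the error and that a residual-halving safeguard is used. Then $k$ iterations reduce the residual by the factor $(C/k)^{k/2}$ from any initial operator, and the Newton version reaches relative accuracy $\eta$ in $O(\log\log(1/\eta))$ iterations. Apart from the constants in these hypotheses, the manifold enters the bounds only through the ambient dimension and the number and degrees of its defining polynomials. No bound on the curvature, the injectivity radius or the distance to the singular set is needed. We apply the results to monotone inclusions and to rank-deficient matrix problems. We also show that the Broyden update with parallel transport can fail to converge superlinearly at a singular point.

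*Keywords:* Set-valued vector fields, quasi-Newton methods, Dennis–Moré condition, semialgebraic manifold, low-rank optimization, superlinear convergence.

*2020 Mathematics Subject Classification:* 65K15, 90C53, 49J53, 14P10.

## 1. Introduction

Let $\mathbb M_0$ be a submanifold of $\mathbb R^n$ with the induced metric, let $\xi$ be a smooth vector field on it, and let $\Pi$ be a set-valued vector field with closed graph. Adly, Ngai and Nguyen [2] studied quasi-Newton methods for the inclusion

$$0_p\in\xi(p)+\Pi(p),\qquad p\in\mathbb M_0. \tag{1.1}$$

Their manifold is complete. Their Broyden update converges in a ball whose size depends on the injectivity radius and on a curvature bound.

Many manifolds used in computation are not complete. The matrices of rank $r$ are the standard example. If the rank has been overestimated, the solution lies on the frontier of this manifold, where the curvature is unbounded. If the solution has small nonzero singular values, it lies near the frontier, and a local theorem applies only in a tiny ball. The graph of $\Pi$ causes the same difficulty as soon as it is linearized, since it usually has corners. We treat both situations through the problem

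$$\text{find } p\in X:=\operatorname{cl}\mathbb M\quad\text{such that}\quad F(p)=0. \tag{1.2}$$

Here $F$ is smooth on the ambient space, and $\mathbb M$ is either the given manifold or the smooth part of a graph (see Section 2).

The model for our results is the following classical theorem.

**Theorem 1.1.** (Dennis and Moré [10]) *Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, with $F(\bar x)=0$ and $F'(\bar x)$ invertible. Suppose that $F(x_k)+B_ku_k=0$, $u_k\ne0$ and $x_{k+1}=x_k+u_k\to\bar x$. The convergence is Q-superlinear exactly when $\|(B_k-F'(\bar x))u_k\|=o(\|u_k\|)$.*

This criterion was extended to generalized equations in [11], to manifolds in [14] and to (1.1) in [2]. It was verified for the Broyden update in [6, 3, 2]. Explicit rates of the form $(C/k)^{k/2}$ for smooth Euclidean equations appear in [16].

At singular points, the closest results rest on semismoothness, which semialgebraic maps possess [5]. They include the semismooth\* Newton method of Gfrerer and Outrata [15], its semilocal analysis [21], the quasi-Newton method of Ouyang and Milzarek [20], and the bundle method of Charisopoulos and Davis [7]. Semismoothness describes sufficiently small scales around a given solution. It is not uniform when the solution moves.

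For overestimated ranks, preconditioned gradient descent converges linearly [22]. Luo and Zhang [18] proved quadratic convergence of a Riemannian Gauss–Newton method for noiseless linear regression, provided that the initial error is small compared with the least nonzero singular value of the solution. We know of no earlier superlinear bound that is uniform in such quantities.

We consider the scheme

$$Q_k\big(F(p_k)+B_ku_k\big)=0,\quad u_k\in T_k,\qquad p_{k+1}=R(p_k+u_k). \tag{1.3}$$

Here $T_k$ is a tangent plane at $p_k$, $Q_k$ is a projector of rank $\dim\mathbb M$, and $R$ maps the ambient space back to $X$. Each subproblem is a square linear system. The operator $B_k$ acts on the ambient space and is never transported.

We have two aims. The first is to extend Theorem 1.1 and the local theory of the Broyden update to singular solutions. The second, and main, aim is to obtain superlinear rates that do not depend on the curvature. Both need invertibility along the tangent planes (Definition 2.1). The second also needs an error bound and a safeguard (Assumption 4.3).

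The key fact is Proposition 3.1. Seen from any point, a semialgebraic manifold is nearly conical outside a bounded number of short ranges of scales. These ranges can lie anywhere, but their number is controlled by the algebraic complexity alone. The geometry therefore adds a uniformly summable error to the Dennis–Moré condition.

Section 2 fixes the setting. Section 3 contains the geometric estimate and the Dennis–Moré theorem (Theorem 3.5). Section 4 proves local convergence (Theorem 4.2) and the uniform rates (Theorems 4.5 and 4.6). Section 5 verifies the hypotheses for inclusions and for matrices of bounded rank. Section 6 shows that the update of [2] can lose superlinear convergence at a singular point.

## 2. Notations and preliminaries

Let $\mathbb E$ and $\mathbb E'$ be Euclidean spaces, and let $N=\dim\mathbb E$. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The orthogonal projector onto a subspace $T$ is denoted by $P_T$.

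Let $\mathbb M\subset\mathbb E$ be an embedded $C^1$ submanifold of dimension $m\ge1$, with closure $X$. For $p\in X$, let $\mathcal N(p)$ be the set of all limits of planes $T_{p_i}\mathbb M$ with $p_i\in\mathbb M$ and $p_i\to p$. This set is nonempty, and it equals $\{T_p\mathbb M\}$ if $p\in\mathbb M$. In (1.3), $T_k$ is any element of $\mathcal N(p_k)$.

We fix a map $R:\mathbb E\to X$ and a constant $\gamma\ge1$ such that

$$\|R(z)-p\|\le\gamma\|z-p\|\qquad(z\in\mathbb E,\ p\in X). \tag{2.1}$$

Any nearest-point map satisfies (2.1) with $\gamma=2$. Near a smooth point it gives the projective retraction of [1].

Throughout, $F:\mathbb E\to\mathbb E'$ is differentiable, $\|F'\|\le L$, and $F'$ is Lipschitz with constant $\lambda$. We fix a solution $\bar p$ of (1.2) and put $A=F'(\bar p)$. To each $p\in X$ and $T\in\mathcal N(p)$ is assigned an orthogonal projector $Q$ of $\mathbb E'$ of rank $m$. Two cases are of interest.

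**Vector fields.** Take $\mathbb E'=\mathbb E$ and $Q=P_T$. Then (1.3) is a Riemannian quasi-Newton step for $\xi(p)=P_{T_p\mathbb M}F(p)$. This model requires the whole vector $F(\bar p)$ to vanish. That is automatic if $F=\nabla h$ and $\bar p$ is a local minimizer of $h$ over the matrices of rank at most $r$ with $\operatorname{rank}\bar p<r$, because every rank-one direction is then feasible.

**Set-valued vector fields.** Let $\xi(x)=P_{T_x\mathbb M_0}f(x)$ with $f:\mathbb R^n\to\mathbb R^n$. Let $\Sigma$ be the mapping whose graph is

$$X=\operatorname{cl}\big\{(x,v):x\in\mathbb M_0,\ v\in\Pi(x)+(T_x\mathbb M_0)^\perp\big\}.$$

At points of $\mathbb M_0$, problem (1.1) is equivalent to

$$0\in f(x)+\Sigma(x), \tag{2.2}$$

and (2.2) also makes sense on the frontier of $\mathbb M_0$. If $X$ is the closure of an $n$-dimensional manifold $\mathbb M$, we obtain (1.2) with $p=(x,v)$, $F(p)=f(x)+v$ and $Q=I$. Here $f$ need not vanish at the solution.

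**Definition 2.1.** (Tangential regularity) The problem is *$\mu$-regular on* $\Omega\subset X$, where $\mu>0$, if

$$\|QAu\|\ge\mu\|u\|\qquad\text{for all }p\in\Omega,\ T\in\mathcal N(p),\ u\in T.$$

We then write $\kappa=L/\mu\ge1$.

**Definition 2.2.** (Scale number) For $t>0$ put

$$\omega(t)=\sup\big\{t^{-1}\operatorname{dist}(p-\bar p,T):p\in X,\ \|p-\bar p\|=t,\ T\in\mathcal N(p)\big\}\in[0,1],$$

with $\sup\emptyset=0$. The *scale number* $\Gamma=\Gamma(\mathbb M,\bar p)$ is the least integer such that, for every $\delta\in(0,\frac12]$, the set $\{t:\omega(t)>\delta\}$ is covered by $\Gamma$ intervals of the form $[\delta\tau,\tau]$ with $\tau>0$. If there is no such integer, $\Gamma=\infty$.

A cone with vertex $\bar p$ has $\Gamma=0$. If $\Gamma<\infty$, then $\omega(t)\to0$ as $t\to0$.

A semialgebraic set has *complexity at most $D$* if it is a Boolean combination of sign conditions on $D$ polynomials of degree at most $D$. We use the following standard facts [4, 12].

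- **(S1)** Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** For a semialgebraic map $g(b,t)$ on $\mathbb R^d\times(0,\infty)$ there is an integer $J$ with the following property. For every $b$, after fewer than $J$ points are removed from $(0,\infty)$, all coordinates of $g(b,\cdot)$ are $C^1$ and monotone on each remaining interval.
- **(S4)** A semialgebraic function $K:(0,\frac12]\to\mathbb R$ satisfies $|K(\delta)|\le\delta^{-j}$ for some integer $j$ and all small $\delta$.
- **(S5)** A semialgebraic map on $\mathbb R^n$ is $C^1$ on an open dense set. If a semialgebraic set has local dimension $n$ everywhere, the points near which it is an $n$-dimensional $C^1$ submanifold form a dense semialgebraic subset.

## 3. Dennis–Moré condition at singular points

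We begin with two estimates of the scale number.

**Proposition 3.1.** (Uniform bound) *For all $N$ and $D$ there is a finite number $\Gamma_{N,D}$ such that $\Gamma(\mathbb M,\bar p)\le\Gamma_{N,D}$ for every semialgebraic $C^1$ submanifold $\mathbb M\subset\mathbb R^N$ of complexity at most $D$ and every $\bar p\in\operatorname{cl}\mathbb M$.*

**Proof.** There are finitely many Boolean patterns. It therefore suffices to treat one semialgebraic family $(\mathbb M_b,\bar p_b)$, where $b$ lists the coefficients of the polynomials and the point $\bar p$. Some members may not be manifolds, so we use the Bouligand tangent cone $C_b(p)$ of $\mathbb M_b$ at $p$. By (S1), the function

$$\phi_b(t)=\sup\big\{\operatorname{dist}\big(t^{-1}(p-\bar p_b),C_b(p)\big):p\in\mathbb M_b,\ \|p-\bar p_b\|=t\big\}\in[0,1]$$

is semialgebraic in $(b,t)$.

Where $\phi_b(t)>0$, use (S2) to select a point $c_b(t)$ that gives at least half of the supremum, and put $\theta_b(t)=(c_b(t)-\bar p_b)/t$. Put $\theta_b(t)=0$ elsewhere. Apply (S3) to $(\phi_b,\theta_b)$, and let $I$ be one of the at most $J$ resulting open intervals.

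The function $\|\theta_b\|$ is continuous on $I$ and takes only the values $0$ and $1$. Hence $\phi_b$ is either identically zero or everywhere positive on $I$. In the second case $c_b$ is a $C^1$ curve in $\mathbb M_b$, so

$$\theta_b(t)+t\theta_b'(t)=c_b'(t)\in C_b(c_b(t)).$$

It follows that $\phi_b(t)\le2t\|\theta_b'(t)\|$. Each coordinate of $\theta_b$ is monotone on $I$ with values in $[-1,1]$, whence $\int_I\|\theta_b'\|\,dt\le2N$. Summing over the intervals, we get

$$\int_0^\infty\phi_b(t)\,\frac{dt}t\le4NJ\qquad\text{for every }b. \tag{3.1}$$

Let $K(\delta)\ge1$ be the supremum of $t''/t'$ over all $b$ and all intervals $[t',t'']$ on which $\phi_b>\delta$, with $K(\delta)=1$ if there are none. By (3.1), $K(\delta)\le\exp(4NJ/\delta)$. Thus $K$ is finite. It is also nonincreasing and semialgebraic. By (S4), after enlarging the exponent, there is an integer $j\ge1$ with $K(\delta)\le\delta^{-j}$ on all of $(0,\frac12]$.

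By monotonicity, $\{\phi_b>\delta\}\cap I$ is an interval. The ratio of its endpoints is at most $\delta^{-j}$, so it is covered by $j$ intervals $[\delta\tau,\tau]$.

Finally, suppose that $\mathbb M_b$ is a manifold. Then $C_b(p)=T_p\mathbb M_b$. Passing to limit planes shows that $\omega(t)=\phi_b(t)$ wherever $\phi_b$ is continuous, and in particular on each $I$. Each removed point needs one more interval. Hence $\Gamma\le J(j+1)$. $\square$

For one fixed point $\bar p$, the relation $\omega(t)\to0$ is Whitney's condition (b), which underlies [5, 7, 15]. Following a curve of extremal points is the talweg idea of [9], and counting exceptional scales is in the spirit of [8]. What matters below is that the bound is uniform in $\mathbb M$ and $\bar p$.

**Proposition 3.2.** (Bounded rank) *Let $\mathbb M$ be the manifold of $n_1\times n_2$ matrices of rank $r$, with the Frobenius norm. If $\bar p$ has rank $\bar r\le r$, then $\Gamma(\mathbb M,\bar p)\le6\bar r$.*

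**Proof.** Let $\sigma_1,\dots,\sigma_{\bar r}$ be the nonzero singular values of $\bar p$. Take $p\in X$ with $\|p-\bar p\|=t$, and take $T\in\mathcal N(p)$. There are orthogonal projectors $U,V$ with $Up=0$, $pV=0$ and $(I-P_T)z=UzV$ for all $z$. This is the usual formula on $\mathbb M$, and it passes to the limit.

Split the singular value decomposition as $\bar p=p'+p''$, where $p'$ contains the singular values that are at least $t$. If $p'^{\dagger}$ is the pseudoinverse, then $p'=\bar p\,p'^{\dagger}\bar p$. Hence

$$U\bar pV=U(\bar p-p)\,p'^{\dagger}(\bar p-p)V+Up''V.$$

Taking norms gives

$$\omega(t)\le S(t):=\sum_{i=1}^{\bar r}\min\{t/\sigma_i,\ \sigma_i/t\}.$$

The function $S$ is continuous, tends to zero at $0$ and $\infty$, and is convex on every interval containing no $\sigma_i$. So each component of $\{S>\delta\}$ contains some $\sigma_i$, and there are at most $\bar r$ components.

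We measure sets with $dt/t$. The union of the intervals $[\delta\sigma_i,\sigma_i/\delta]$ has measure at most $2\bar r\ln(1/\delta)$. The integral of $S$ over its complement is at most $2\bar r\delta$. Thus $\{S>\delta\}$ has measure at most $2\bar r\ln(1/\delta)+2\bar r$. It is therefore covered by at most $\bar r+2\bar r+2\bar r/\ln2\le6\bar r$ intervals of measure $\ln(1/\delta)$. $\square$

Two lemmas connect the scale number with the iteration.

**Lemma 3.3.** *Let $(e_k)$ be positive numbers such that every interval $[t/2,t]$ contains $e_k$ for at most $\nu$ indices. Then $\sum_k\omega(e_k)\le2\nu\Gamma$.*

**Proof.** For $j\ge1$, at most $\nu\Gamma j$ indices satisfy $\omega(e_k)>2^{-j}$. Moreover, $\omega(e_k)$ is at most the sum of $2^{-j}$ over those $j\ge1$ for which $\omega(e_k)>2^{-j}$. The total is therefore at most $\nu\Gamma\sum_jj2^{-j}=2\nu\Gamma$. $\square$

**Lemma 3.4.** *Let the problem be $\mu$-regular on $\Omega$, and define*

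$$\zeta(t)=2\kappa\,\omega(t)+\frac{\lambda t}{2\mu}.$$

*Suppose that $p\in\Omega$, $e=\|p-\bar p\|>0$, $u\in T\in\mathcal N(p)$ and $Q(F(p)+Bu)=0$. Put $E=B-A$ and $\tau=\|p+u-\bar p\|/e$. Then*

$$\tau\le\frac{\|QEu\|}{\mu e}+\zeta(e),\qquad \|QEu\|\le\Big(L\tau+\frac{\lambda e}2\Big)e. \tag{3.2}$$

*If $\|QEu\|\le\delta\|u\|$ with $0\le\delta\le\mu/2$, then*

$$\tau\le2\delta/\mu+2\zeta(e). \tag{3.3}$$

**Proof.** Write $d=\bar p-p=d_T+d_\perp$ with $d_T=P_Td$. Then $\|d_\perp\|\le\omega(e)e$ and $\|F(p)+Ad\|\le\lambda e^2/2$. The equation for $u$ can be written as

$$QA(u-d)=-QEu-Q(F(p)+Ad).$$

This gives the second inequality in (3.2). Since $u-d_T\in T$, it also gives

$$\mu\|u-d_T\|\le\|QEu\|+\lambda e^2/2+L\|d_\perp\|.$$

Now use $\|u-d\|\le\|u-d_T\|+\|d_\perp\|$ and $1+\kappa\le2\kappa$ to obtain the first inequality. Finally, (3.3) follows from $\|u\|\le(1+\tau)e$. $\square$

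We can now state the main result of this section.

**Theorem 3.5.** *Suppose that $\Gamma<\infty$, as is the case for semialgebraic $\mathbb M$, and that the problem is $\mu$-regular on $\Omega$. Let (1.3) generate points $p_k\in\Omega\setminus\{\bar p\}$ converging to $\bar p$. Put*

$$e_k=\|p_k-\bar p\|,\qquad\tau_k=\frac{\|p_k+u_k-\bar p\|}{e_k},\qquad\delta_k=\frac{\|Q_k(B_k-A)u_k\|}{\|u_k\|},$$

*with $\delta_k=0$ if $u_k=0$.*

(i) *The following are equivalent:*

- (a) *$\delta_k\to0$;*
- (b) *$\tau_k\to0$;*
- (c) *$p_k\to\bar p$ Q-superlinearly and $\|p_{k+1}-p_k-u_k\|=o(\|u_k\|)$.*

(ii) *Whenever $\delta_k\le\mu/2$, one has $e_{k+1}/e_k\le2\gamma\big(\delta_k/\mu+\zeta(e_k)\big)$. If $(e_k)$ satisfies the hypothesis of Lemma 3.3, then*

$$\sum_k\zeta(e_k)\le4\kappa\nu\Gamma+\frac{\nu\lambda}\mu\sup_ke_k.$$

**Proof of (i).** We have $\zeta(e_k)\to0$, so (a) implies (b) by (3.3).

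Assume (b). Then $\|u_k\|/e_k\to1$, and the second inequality in (3.2) gives (a). By (2.1),

$$e_{k+1}\le\gamma\tau_ke_k,\qquad\|p_{k+1}-p_k-u_k\|\le(1+\gamma)\tau_ke_k. \tag{3.4}$$

This gives (c).

If (c) holds, then $\tau_ke_k\le e_{k+1}+o(\|u_k\|)\le o(1)(1+\tau_k)e_k$, and (b) follows.

**Proof of (ii).** The first claim combines (3.3) and (3.4). The second follows from Lemma 3.3 and the bound $\sum_ke_k\le2\nu\sup_ke_k$. $\square$

**Remark 3.6.** Smoothness of $\mathbb M$ cannot replace the hypothesis $\Gamma<\infty$. Take the spiral $\mathbb M=\{e^{(1+i)t}:t\in\mathbb R\}\subset\mathbb C$, with $F(p)=p$, $Q=P_T$ and $B_k=I$. Let $R(z)$ be the point of $X$ with modulus $|z|$, so that (2.1) holds with $\gamma=\sqrt2$. Then $\delta_k=0$, but $e_{k+1}=e_k/\sqrt2$.

## 4. Curvature-free convergence of the Broyden-type update

Given a nonzero vector $s_k\in\mathbb E$, we update the operator by

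$$B_{k+1}=B_k+\frac{\langle s_k,\cdot\rangle}{\|s_k\|^2}\big[F(p_k+s_k)-F(p_k)-B_ks_k\big]. \tag{4.1}$$

We write $E_k=B_k-A$ and $e_k=\|p_k-\bar p\|$. The next lemma is the classical bounded deterioration estimate [6]. Its use with an arbitrary initial operator goes back at least to [19].

**Lemma 4.1.** *Put $w_k=(F(p_k+s_k)-F(p_k)-As_k)/\|s_k\|$. Then $\|w_k\|\le\lambda\max\{e_k,\|p_k+s_k-\bar p\|\}$, and*

$$\|E_{k+1}\|\le\|E_k\|+\|w_k\|,\qquad\|E_{k+1}\|_{HS}^2=\|E_k\|_{HS}^2-\frac{\|E_ks_k\|^2}{\|s_k\|^2}+\|w_k\|^2.$$

**Proof.** Integrate $F'-A$ along the segment to bound $w_k$. The operator $E_{k+1}$ agrees with $E_k$ on $s_k^\perp$ and maps $s_k/\|s_k\|$ to $w_k$. Both displayed relations follow. $\square$

The first convergence result uses unit steps and one evaluation of $F$ per iteration.

**Theorem 4.2.** (Local superlinear convergence) *Suppose that $\Gamma<\infty$ and that the problem is $\mu$-regular on a neighborhood of $\bar p$ in $X$. Let $\|B_0-A\|<\mu/(1+\gamma)$. Then, for all $p_0\in X$ close enough to $\bar p$, the scheme (1.3), (4.1) with $s_k=p_{k+1}-p_k$ is well defined. It either reaches $\bar p$ or converges to it Q-superlinearly.*

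**Proof.** Choose $\theta$ and $q$ with

$$\frac{\|E_0\|}\mu<\theta<\frac1{1+\gamma},\qquad\frac{\gamma\theta}{1-\theta}<q<1.$$

Choose $a>0$ so small that regularity holds within distance $a$ of $\bar p$, that $\|E_0\|+\lambda a/(1-q)\le\theta\mu$, and that $\gamma(\theta+\zeta(t))\le q(1-\theta)$ for $0<t\le a$. Let $e_0\le a$.

Suppose that $0<e_k\le q^ka$ and $\|E_k\|\le\|E_0\|+\lambda a\sum_{j<k}q^j$. Then $\|E_k\|\le\theta\mu$, so $Q_kB_k$ is injective on $T_k$. Since $Q_k$ has rank $m$, the step $u_k$ exists and is unique. With $\tau_k$ as in Theorem 3.5, inequality (3.2) gives $\tau_k\le\theta(1+\tau_k)+\zeta(e_k)$. Hence $e_{k+1}\le qe_k$. In particular $s_k\ne0$ and $\|w_k\|\le\lambda e_k$. Lemma 4.1 completes the induction.

If the sequence is infinite, summing the identity in Lemma 4.1 gives $\|E_ks_k\|=o(\|s_k\|)=o(e_k)$. By (3.4), $\|u_k-s_k\|\le(1+\gamma)\tau_ke_k$. Therefore (3.2) yields

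$$\tau_k\le o(1)+\theta(1+\gamma)\tau_k+\zeta(e_k).$$

Since $\theta(1+\gamma)<1$, we get $\tau_k\to0$, and Theorem 3.5 applies. $\square$

The radius in Theorem 4.2 depends on the geometry. To remove this dependence we add a safeguard.

**Assumption 4.3.** Let $p_0\in X$ and $\Omega=\{p\in X:\|F(p)\|\le\|F(p_0)\|\}$.

1. The problem is $\mu$-regular on $\Omega$.
2. $\mu\|p-\bar p\|\le\|F(p)\|$ for all $p\in\Omega$.
3. A map $G:\Omega\to\Omega$ is given with $\|F(G(p))\|\le\frac12\|F(p)\|$.

**Remark 4.4.** Under condition 2, a map $G$ can always be computed at a cost independent of $\mathbb M$. Put $\rho=\|F(p)\|$, take a $\rho/(2\gamma L)$-net of the ball with center $p$ and radius $\rho/\mu$, and keep the best image under $R$. In Section 5, a fixed number of first-order steps will do.

Some safeguard is necessary for a uniform result. In the setting of Proposition 3.2, let $F(p)=p-\bar p$, $\bar r\ge1$ and $n_1,n_2\ge r+\bar r$. Obtain $p$ by deleting the least nonzero singular value of $\bar p$. Completing the row and column spaces of $p$ orthogonally to those of $\bar p$ gives $T\in\mathcal N(p)$ with $P_TF(p)=0$. So (1.3) can stall at a distance from $\bar p$ equal to that singular value, however small it is.

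Fix $\beta>0$ and put $\rho_k=\|F(p_k)\|$. As long as $\rho_k>0$, the *safeguarded scheme* performs the following steps.

**Step 1.** Choose $T_k\in\mathcal N(p_k)$. If $Q_kB_k$ is injective on $T_k$, let $u_k$ solve the linear system in (1.3). Otherwise take any nonzero $u_k\in T_k$ with $Q_kB_ku_k=0$.

**Step 2.** Put $\hat p_k=R(p_k+u_k)$. If $\|F(\hat p_k)\|\le\rho_k/2$, set $p_{k+1}=\hat p_k$. Otherwise set $p_{k+1}=G(p_k)$.

**Step 3.** Apply (4.1) with $s_k=\beta\rho_ku_k/\|u_k\|$. If $u_k=0$, keep $B_{k+1}=B_k$.

An iteration that does not call $G$ uses two evaluations of $F$. We write $\Lambda=\lambda\rho_0/\mu^2$.

**Theorem 4.5.** (Uniform superlinear rate) *Let Assumption 4.3 hold, let $\Gamma<\infty$, and let $B_0$ be arbitrary. Put*

$$C=\gamma^2\kappa^2\Big(\frac{12\|B_0-A\|_{HS}^2}{\mu^2}+20(1+\beta\mu)^2\Lambda^2+96\kappa^2(2+\log_2\kappa)\,\Gamma\Big).$$

*The safeguarded scheme either reaches $\bar p$ or converges to it Q-superlinearly. It calls $G$ at most $4C$ times in total, and*

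$$\rho_k\le(C/k)^{k/2}\rho_0\qquad\text{for every iterate with }k\ge1. \tag{4.2}$$

**Theorem 4.6.** (Uniform doubly exponential rate) *Let Assumption 4.3 hold and let $\Gamma<\infty$. Run Steps 1 and 2 with operators that satisfy, for some integer $d\ge0$ and some $\Lambda'\ge\max\{1,\Lambda\}$,*

$$\|B_k-A\|\le\mu\Lambda'\rho_{k-d}/\rho_0\qquad(k\ge d). \tag{4.3}$$

*If $0<\eta\le\frac14$ and $\rho_n>\eta\rho_0$, then*

$$n\le d+(3\Gamma+d+3)\Big\lceil\log_2\log_2\frac1\eta\Big\rceil+2\Gamma\log_2(8\gamma\kappa^3)+2\log_2(8\gamma\kappa^2\Lambda'). \tag{4.4}$$

*Condition (4.3) holds in the following two cases:*

- (a) *$B_k=F'(p_k)$, with $d=0$ and $\Lambda'=\max\{1,\Lambda\}$;*
- (b) *$B_0$ is arbitrary and (4.1) is applied with $s_k/(\beta\rho_k)$ running cyclically through an orthonormal basis of $\mathbb E$, with $d=N$ and $\Lambda'=\max\{1,2(1+\beta\mu)\Lambda\}$.*

For semialgebraic $\mathbb M$ of complexity at most $D$, both theorems hold with $\Gamma_{N,D}$ in place of $\Gamma$. Their proofs use one further lemma.

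**Lemma 4.7.** *Under Assumption 4.3, run Steps 1 and 2 with any operators $B_k$. Put*

$$t_k=\min\Big\{\frac12,\frac{\|F(\hat p_k)\|}{\rho_k}\Big\},\qquad\varepsilon_k=\frac{\|E_ku_k\|}{\|u_k\|},$$

*with $\varepsilon_k=0$ if $u_k=0$. Then $\rho_{k+1}\le t_k\rho_k$, and*

$$t_k\le\gamma\kappa\Big(\frac{2\varepsilon_k}\mu+4\kappa\,\omega(e_k)+\Lambda\frac{\rho_k}{\rho_0}\Big). \tag{4.5}$$

**Proof.** The first claim follows from Step 2. In particular, the iterates stay in $\Omega$, and $\mu e_k\le\rho_k\le Le_k$.

If $\varepsilon_k>\mu/2$, the right-hand side of (4.5) exceeds $1$. Suppose that $\varepsilon_k\le\mu/2$. A nonzero $u_k\in T_k$ with $Q_kB_ku_k=0$ would satisfy $\mu\|u_k\|\le\|Q_kE_ku_k\|$, which is excluded. So $u_k$ solves the linear system. By (2.1) and (3.3),

$$\|F(\hat p_k)\|\le L\gamma\big(2\varepsilon_k/\mu+2\zeta(e_k)\big)e_k.$$

Substituting $e_k\le\rho_k/\mu$ gives (4.5). $\square$

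**Proof of Theorem 4.5.** Since $\rho_{k+1}\le\rho_k/2$, we have $\sum_k\rho_k^2\le\frac43\rho_0^2$ and $e_l\le\kappa2^{k-l}e_k$ for $l\ge k$. Thus an interval $[t/2,t]$ contains $e_k$ for at most $2+\log_2\kappa$ indices. By Lemma 3.3 and $\omega\le1$,

$$\sum_k\omega(e_k)^2\le2(2+\log_2\kappa)\Gamma.$$

At each update, Lemma 4.1 gives

$$\|w_k\|\le\lambda(e_k+\beta\rho_k)\le\mu(1+\beta\mu)\Lambda\,\rho_k/\rho_0. \tag{4.6}$$

The vector $s_k$ is parallel to $u_k$. Summing the Hilbert–Schmidt identity therefore yields

$$\sum_k\varepsilon_k^2\le\|E_0\|_{HS}^2+\tfrac43\mu^2(1+\beta\mu)^2\Lambda^2.$$

Square (4.5), use $(x+y+z)^2\le3(x^2+y^2+z^2)$, and sum. We obtain $\sum_kt_k^2\le C$.

Every call of $G$ has $t_k=\frac12$, so there are at most $4C$ calls. The arithmetic–geometric mean inequality gives $\prod_{j<k}t_j\le(C/k)^{k/2}$, which proves (4.2). If the sequence is infinite, then $e_{k+1}/e_k\le\kappa t_k\to0$. $\square$

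**Proof of Theorem 4.6.** Put $K=4\gamma\kappa^2$. By (4.3) and (4.5),

$$t_k\le K\big(\omega(e_k)+\Lambda'\rho_{k-d}/\rho_0\big)\qquad(k\ge d).$$

Fix an integer $i\ge0$, and set

$$\delta=2^{-2^i},\qquad\delta'=\frac{\delta^2}{2K},\qquad I_i=\{k\ge d:\delta^2<t_k\le\delta\}.$$

If $k<l$ belong to $I_i$, then $\rho_l\le\delta\rho_k$. Hence an interval with endpoint ratio $H$ contains $\rho_k$ for at most $1+2^{-i}\log_2H$ indices $k\in I_i$. Each $k\in I_i$ falls under one of two cases.

*Case 1: $\omega(e_k)>\delta'$.* Then $e_k$ lies in one of $\Gamma$ intervals of ratio $1/\delta'$. So $\rho_k$ lies in one of $\Gamma$ intervals of ratio $\kappa/\delta'$. There are at most $\Gamma\big(3+2^{-i}\log_2(2K\kappa)\big)$ such indices.

*Case 2: $\rho_{k-d}>\delta'\rho_0/\Lambda'$.* Let $k^*$ be the last index with $\rho_{k^*}>\delta'\rho_0/\Lambda'$. Then $k\le k^*+d$. For $k\le k^*$, the residual lies in an interval of ratio $\Lambda'/\delta'$. There are thus at most $d+3+2^{-i}\log_2(2K\Lambda')$ such indices.

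If $\rho_n>\eta\rho_0$, then $\eta<t_k\le\frac12$ for all $k<n$. Every $k$ with $d\le k<n$ therefore belongs to some $I_i$ with $2^i<\log_2(1/\eta)$. Summing the two bounds over these $i$ gives (4.4).

In case (a), $\|E_k\|\le\lambda e_k\le\mu\Lambda\rho_k/\rho_0$. In case (b), for $k\ge N$, the images of the basis vectors under $E_k$ are $w_{k-N},\dots,w_{k-1}$. By (4.6), their norms sum to at most $2\mu(1+\beta\mu)\Lambda\rho_{k-N}/\rho_0$. This proves (4.3) in both cases. $\square$

## 5. Set-valued vector fields and matrices of bounded rank

We first return to (2.2), with $X=\operatorname{gph}\Sigma$, $F(x,v)=f(x)+v$ and $Q=I$. The smoothness assumptions of Section 2 remain in force. Recall that $f+\Sigma$ is *metrically regular* around a solution $\bar x$ if, for some $\kappa_0$ and all $(x,y)$ near $(\bar x,0)$,

$$\operatorname{dist}\big(x,(f+\Sigma)^{-1}(y)\big)\le\kappa_0\operatorname{dist}\big(y,f(x)+\Sigma(x)\big).$$

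**Corollary 5.1.** *Let $X$ be closed and semialgebraic, of local dimension $n$ at every point. Let $f+\Sigma$ be metrically regular around a solution $\bar x$. Then Theorem 4.2 applies at $\bar p=(\bar x,-f(\bar x))$ for some $\mu>0$.*

**Proof.** Let $\mathbb M$ be the dense smooth part of $X$ given by (S5). By Proposition 3.1, $\Gamma<\infty$.

Take $p=(x,v)\in\mathbb M$ near $\bar p$ and a unit vector $y$. For small $t>0$, metric regularity gives $p_t=(x_t,v_t)\in X$ with $F(p_t)=F(p)+ty$ and $\|x_t-x\|\le\kappa_0t$. Then $\|p_t-p\|\le ct$, where $c=1+\kappa_0+L\kappa_0$. A cluster point $u$ of $(p_t-p)/t$ satisfies

$$u\in T_p\mathbb M,\qquad F'(p)u=y,\qquad\|u\|\le c.$$

Since $\dim T_p\mathbb M=n$, the restriction of $F'(p)$ to this plane is bijective, and its inverse has norm at most $c$. Near $\bar p$ we have $\|F'(p)-A\|\le1/(2c)$. So Definition 2.1 holds with $\mu=1/(2c)$ on these planes, and hence on their limits. $\square$

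The dimension condition holds for limiting subdifferentials of lower semicontinuous semialgebraic functions [13]. Unlike [2, Theorem 4.16], Corollary 5.1 assumes no completeness, curvature bound or strong subregularity. It does require semialgebraic data and a map $R$ onto the graph. In the monotone case $R$ is explicit and all constants are uniform.

**Corollary 5.2.** *Let $\Sigma$ be maximal monotone on $\mathbb R^n$, with a semialgebraic graph of complexity at most $D$. Let $f$ be $\alpha$-strongly monotone and $\ell$-Lipschitz, with $\lambda$-Lipschitz derivative. Then Theorems 4.5 and 4.6 apply from every $p_0\in X$, with*

$$\mu=\frac\alpha{1+\alpha+\ell},\qquad L=1+\ell,\qquad\gamma=\sqrt2,$$

*and with $\Gamma$ bounded in terms of $n$ and $D$ only. The map $G$ consists of a number of forward–backward steps that depends only on $\alpha$ and $\ell$.*

**Proof.** Let $\mathcal J=(I+\Sigma)^{-1}$. The map $y\mapsto(\mathcal Jy,y-\mathcal Jy)$ parametrizes $X$. Let $\mathbb M$ be the image of the open dense set of points near which $\mathcal J$ is $C^1$. It is a $C^1$ manifold with closure $X$, and by (S1) its complexity is bounded in terms of $n$ and $D$. Proposition 3.1 now bounds $\Gamma$.

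Since $\mathcal J$ is firmly nonexpansive, the map

$$R(x,v)=\big(\mathcal J(x+v),\ x+v-\mathcal J(x+v)\big)$$

is $\sqrt2$-Lipschitz. It fixes $X$, so (2.1) holds.

Every vector $(a,b)$ in a tangent plane, or in a limit of tangent planes, satisfies $\langle a,b\rangle\ge0$. For $y=f'(\bar x)a+b$ we get $\alpha\|a\|\le\|y\|$ and $\|b\|\le\|y\|+\ell\|a\|$. This proves $\mu$-regularity. The same computation with $(a,b)=p-\bar p$ and $y=F(p)$ proves the error bound.

To define $G$, put $c=\alpha/\ell^2$. Starting from $p=(x_0,v_0)$, iterate

$$x_{j+1}=(I+c\Sigma)^{-1}(x_j-cf(x_j)),\qquad v_{j+1}=c^{-1}(x_j-x_{j+1})-f(x_j)\in\Sigma(x_{j+1}).$$

The first map is a contraction with factor $q=(1-\alpha^2/\ell^2)^{1/2}$ and fixed point $\bar x$. Hence

$$\|F(x_{j+1},v_{j+1})\|\le(c^{-1}+\ell)\|x_{j+1}-x_j\|\le2(c^{-1}+\ell)\alpha^{-1}q^j\|F(p)\|.$$

A fixed number of steps therefore halves the residual. $\square$

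For example, take the normal cone to the positive semidefinite cone for $\Sigma$. The safeguarded semismooth Newton method of Theorem 4.6(a) then solves these strongly monotone complementarity problems in $O(\log\log(1/\eta))$ iterations. The bound needs no strict complementarity and involves no eigenvalue gap.

We turn to the vector field model on the manifold of Proposition 3.2. Here $Q=P_T$, and $R$ truncates a singular value decomposition at rank $r$.

**Corollary 5.3.** *Let $F=\nabla h$ satisfy the smoothness assumptions of Section 2, and suppose that*

$$\mu\|u\|^2\le\langle\nabla^2h(x)u,u\rangle\le\ell\|u\|^2\qquad\text{whenever }\operatorname{rank}x,\ \operatorname{rank}u\le2r.$$

*Let $\nabla h(\bar p)=0$, where $\bar p$ has rank $\bar r\le r$ and $r>(\ell/2\mu)^2\bar r$. Then Theorems 4.5 and 4.6 apply from every matrix of rank at most $r$, with $\gamma=2$ and $\Gamma\le6\bar r$. The map $G$ consists of a number of projected gradient steps that depends only on $\kappa$, $\ell/\mu$ and $\bar r/r$.*

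**Proof.** Vectors in the planes of $\mathcal N(p)$ have rank at most $2r$, and so do linear combinations of two elements of $X$. Conditions 1 and 2 of Assumption 4.3 follow at once.

For condition 3 we reproduce an argument of Liu and Barber [17]. Let $x\in X$, and put $z=x-\nabla h(x)/\ell$, $x^+=R(z)$, $W=z-x^+$ and $\vartheta=\sqrt{\bar r/r}$. We claim that

$$2\langle\bar p-x^+,W\rangle\le\vartheta\|\bar p-x^+\|^2. \tag{5.1}$$

If $\bar r=0$, the left-hand side vanishes. Otherwise, let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $z$. Those of $x^++W/\vartheta$ are $\sigma_i$ for $i\le r$ and $\sigma_i/\vartheta$ for $i>r$. Suppose that $j$ of the $\bar r$ largest are of the second kind. Since $jr/\bar r\le r-\bar r+j$, the sum of the squares of the $\bar r$ largest is at most

$$\sum_{i\le\bar r-j}\sigma_i^2+\frac{jr}{\bar r}\sigma_r^2\le\|x^+\|^2.$$

The Eckart–Young theorem gives $\|\bar p-x^+-W/\vartheta\|^2\ge\|W/\vartheta\|^2$, which is (5.1).

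Now let $g(y)=h(x)+\langle\nabla h(x),y-x\rangle+\frac\ell2\|y-x\|^2$. This function differs from $\frac\ell2\|y-z\|^2$ by a constant. The Hessian bounds and (5.1) give

$$h(\bar p)+\tfrac\mu2\|x^+-\bar p\|^2\le h(x^+)\le g(x^+)\le g(\bar p)-\tfrac\ell2(1-\vartheta)\|x^+-\bar p\|^2.$$

They also give $g(\bar p)\le h(\bar p)+\frac{\ell-\mu}2\|x-\bar p\|^2$. Therefore

$$\|x^+-\bar p\|^2\le\frac{\ell-\mu}{\ell+\mu-\vartheta\ell}\,\|x-\bar p\|^2.$$

The factor is less than $1$ because $\vartheta\ell<2\mu$. A fixed number of steps divides the distance to $\bar p$ by $2\kappa$, and thus halves the residual. $\square$

Under these hypotheses, (4.2) is obtained from gradients alone. For the Newton version, the leading term in (4.4) is at most $(18\bar r+3)\lceil\log_2\log_2(1/\eta)\rceil$. Neither bound involves the least nonzero singular value of $\bar p$, and the iteration does not identify the rank of $\bar p$.

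## 6. Failure of the transported update at a singular point

For $\Pi=0$, the method of [2, (4.1)–(4.2)] uses operators on the tangent spaces. It can be written as

$$B_ku_k=-\xi(p_k),\qquad p_{k+1}=\exp_{p_k}(u_k),\qquad B_{k+1}=\mathcal T_kB_k\mathcal T_k^{-1}+\frac{\langle\mathcal T_ku_k,\cdot\rangle}{\|u_k\|^2}\,\xi(p_{k+1}), \tag{6.1}$$

where $\mathcal T_k$ is parallel transport along the step. We show that Theorem 4.2 fails for this method. This does not contradict [2], where the manifold is complete.

**Theorem 6.1.** *Let $\mathbb M$ be the manifold of positive semidefinite $2\times2$ matrices of rank one. For every $\eta\in(0,1)$ there is a quadratic form $h$ on the symmetric matrices, with $\|\nabla^2h-I\|<\eta$, such that the following holds for $\xi=\operatorname{grad}(h|_{\mathbb M})$. There are points $p_0\in\mathbb M$ arbitrarily close to the minimizer $0$, and operators $B_0$ within $\eta$ of both the identity and the covariant derivative $\mathbb D\xi(p_0)$, for which (6.1) is well defined and*

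$$\|p_{k+2}\|=\epsilon^2\|p_k\|>0\qquad\text{for all }k,$$

*with a constant $\epsilon\in(0,1)$.*

**Proof.** In orthonormal coordinates, $\mathbb M$ is the cone $x_3=(x_1^2+x_2^2)^{1/2}>0$. Parametrize it by

$$p=\frac{\varrho}{\sqrt2}\big(\cos\sqrt2\varphi,\ \sin\sqrt2\varphi,\ 1\big),\qquad\varrho>0,\ \varphi\in\mathbb R.$$

The metric is $d\varrho^2+\varrho^2d\varphi^2$, so $z=\varrho e^{i\varphi}$ is a local isometry to $\mathbb C$. Geodesics are segments avoiding $0$, along which $\varphi$ is continued, and parallel transport is the identity.

For $c\in\mathbb C$, let $h=\frac12\|p\|^2+\operatorname{Re}\big(c(x_1+ix_2)^2\big)$. Differentiating in polar coordinates gives

$$\xi=z\,g_c(\varphi),\qquad g_c(\varphi)=1+\mathcal L\big(ce^{2\sqrt2i\varphi}\big),\qquad\mathcal L(w)=\operatorname{Re}w-i\sqrt2\operatorname{Im}w.$$

The function $g_c$ has period $\psi=\pi/\sqrt2$. Write $B_kz=a_kz+b_k\bar z$, $u_k=z_{k+1}-z_k$ and $\xi_k=\xi(p_k)$. Then (6.1) becomes

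$$a_ku_k+b_k\bar u_k=-\xi_k,\qquad a_{k+1}=a_k+\frac{\xi_{k+1}}{2u_k},\qquad b_{k+1}=b_k+\frac{\xi_{k+1}}{2\bar u_k}. \tag{6.2}$$

We first construct a self-similar solution of (6.2), and then choose $c$ to match it.

For small $\epsilon>0$, put $q=\epsilon^2e^{i\psi}$. We look for a solution with

$$z_0=1,\quad z_1=\epsilon w,\quad z_{k+2}=qz_k,\qquad\xi_0=1,\quad\xi_{k+2}=q\xi_k.$$

It suffices to satisfy (6.2) for $k=0,1$ together with $a_2=a_0$ and $b_2=e^{2i\psi}b_0$. Indeed, these two conditions say that $B_2(qz)=qB_0z$, so the recurrence repeats after multiplication by $q$.

We have $u_0=\epsilon w-1$ and $u_1=\epsilon(\epsilon e^{i\psi}-w)$. Since $e^{2i\psi}\ne1$, we may define

$$\xi_1=-\frac{qu_0}{u_1},\qquad b_0=\frac{\xi_1/\bar u_0+q/\bar u_1}{2(e^{2i\psi}-1)},\qquad a_0=-\frac{1+b_0\bar u_0}{u_0},$$

and obtain $a_1,b_1,a_2,b_2$ from the updates in (6.2). All required relations then hold, except possibly

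$$H(\epsilon,w):=\epsilon^{-1}\big(a_1u_1+b_1\bar u_1+\xi_1\big)=0.$$

For $w\ne0$, these functions extend smoothly to $\epsilon=0$. There $a_0=a_1=1$, $b_0=b_1=0$, and

$$H(0,w)=-w-e^{i\psi}/w.$$

This expression vanishes at $w_0=e^{i(\pi+\psi)/2}$, with derivative $-2$. The implicit function theorem gives a solution $w=w_0+O(\epsilon)$. For this solution,

$$\chi:=\xi_1/z_1=1+O(\epsilon),\qquad B_k=I+O(\epsilon)\quad\text{uniformly in }k.$$

Set $\varphi_0=0$, $\varphi_1=\arg w=(\pi+\psi)/2+O(\epsilon)$ and $\varphi_{k+2}=\varphi_k+\psi$. Consecutive angles differ by less than $\pi$. So the segments avoid $0$, and continuation along them produces exactly these angles.

It remains to choose $c$ with $g_c(\varphi_1)=\chi g_c(0)$, that is,

$$\mathcal L\big(ce^{2\sqrt2i\varphi_1}\big)-\chi\mathcal L(c)=\chi-1.$$

The left-hand side is real-linear in $c$. At $\epsilon=0$ it equals $\mathcal L\big(c(e^{i\pi(1+\sqrt2)}-1)\big)$, which is an invertible function of $c$. Hence there is a solution $c=O(\epsilon)$.

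Multiply all $\xi_k$, $a_k$ and $b_k$ by $g_c(0)=1+O(\epsilon)$. This preserves (6.2) and gives $\xi_k=z_kg_c(\varphi_k)$ for every $k$. We have thus obtained an orbit of (6.1). All $B_k$ are invertible, and $\nabla^2h$, $B_0$ and $\mathbb D\xi(p_0)$ are each $I+O(\epsilon)$. Fix $\epsilon$ small enough for the required bounds.

Finally, $\xi$ is positively homogeneous. We may therefore multiply all points $p_k$ by any positive number without changing the operators. $\square$

For the same $h$ with $\eta$ small, extend $B_0$ by the identity on the normal line. Theorem 4.2 applies to this operator, and the radius in its proof is independent of the scaling of $p_0$. Thus, for $p_0$ close to $0$, the ambient update takes the same first tangent step as (6.1) and then terminates or converges Q-superlinearly.
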